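# Dynamical Correlations among Vicious Random Walkers with General Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an even number $N$ of Brownian particles conditioned not to collide until time $T$, with free end points. The starting points are arbitrary, provided that on the scale $\sqrt{NT}$ they are bounded and their empirical measure converges. We determine limits as $N\to\infty$ of all multi-time correlation functions near the end time. At every point of positive density the limit is the bulk GUE–GOE transition found by Nagao, Katori and Tanemura for a common starting point. At an edge with no starting points nearby it is their Airy-type transition. Where two groups of particles touch at time $T$, away from the starting points and with a separation in the critical window, the limit is a Pfaffian tacnode process with an explicit multi-time kernel. In the last two cases we also allow finitely many walkers to start at a critical distance, and we compute how they deform the kernel.

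PACS numbers: 05.40.-a, 02.50.Ey, 02.10.Yn

Fisher's vicious walkers [1] connect nonintersecting paths with random matrices. In the diffusion limit they become Brownian particles conditioned not to meet until a time $T$. If all of them leave the origin, their statistics change during this interval from those of the Gaussian unitary ensemble (GUE) to those of the Gaussian orthogonal ensemble (GOE) [2].

For this initial condition, Nagao, Katori and Tanemura [3] expressed all dynamical correlations as quaternion determinants, that is, as Pfaffians. Using [5], they obtained the bulk and edge limits, and detailed proofs followed in [4]. The same edge kernel was later found in half-space growth models [6], and it now belongs to the theory of half-space Airy line ensembles [7]. Katori [8] related the model to noncolliding Brownian motion started from GOE eigenvalues.

What remains of this picture when the walkers start from different points? Much is known for bridges, whose end points are fixed. Edge [9] and bulk [10] universality hold under regularity assumptions on the boundary data. Two touching groups produce the determinantal tacnode process [11], and a few wanderers deform the Airy kernel by rational factors [12]. For free ends the Pfaffian structure persists [13]. However, the kernel contains the inverse of an $N\times N$ skew matrix, and the Hermite polynomials that invert it in [3,4] are no longer available.

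In this Letter we find the asymptotics of that inverse without skew orthogonal polynomials. We extend the limit theorems of [3,4] to general starting points, and we obtain limit processes that cannot occur for a single starting point. The proof has two parts. The first treats an orthogonal projection by the maximum principle and $\bar\partial$ estimates, as in the theory of Bergman kernels [14]. The second uses a coercivity identity to show that the free end adds only a term of rank one. This is an asymptotic counterpart of Widom's finite rank relation [15].

Let $N$ be even, and let the walkers start at $\sqrt{NT}\,\xi_j$, $j=1,\dots,N$. Coinciding starting points are understood as limits. The $\xi_j$ may depend on $N$, and we assume throughout that

$$|\xi_j|\le L,\qquad \mu_N=\frac1N\sum_j\delta_{\xi_j}\to\mu\quad\text{weakly}.\tag{1}$$

By Brownian scaling $T$ only fixes the unit of length, so we may choose it as a function of $N$. Given a centre $w_N$, we write $v=(\tau,X)$ for the point with time $T-2\tau$ and position $\sqrt{NT}\,w_N+X$. We also put $\bar v=(-\tau,X)$ and

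$$z_j=\sqrt{N/T}\,(\xi_j-w_N).$$

The heat kernels from the starting points, taken at time $T$, span the real space

$$H=\operatorname{span}\{X^me^{z_jX-X^2/2T}:\ 0\le m<\text{multiplicity of }z_j\}.$$

This space is invariant under $a=\partial+X/T$. On $H$ define the functional $e_v(f)=(e^{-\tau\partial^2}f)(X)$, for any real $\tau<T/2$. For $\tau\le0$ it is integration against a Gaussian or Dirac measure, which we also call $e_v$.

Let $\langle f,g\rangle=\int fg$, and let $\epsilon$ be the operator with kernel $\frac12\operatorname{sgn}(X-Y)$. For a functional $\ell$ on $H$, define $A\ell\in H$ by

$$\langle g,\epsilon A\ell\rangle=\ell(g)\quad\text{for all }g\in H.$$

This is possible because the Pfaffian of the form $\langle\cdot,\epsilon\,\cdot\rangle$ on $H$ is a nonzero multiple of the partition function. The form $A(\ell,\ell')=\ell(A\ell')$ is antisymmetric, and $A\epsilon f=f$ for $f\in H$.

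The Karlin–McGregor formula and the Pfaffian Eynard–Mehta theorem [13] give the dynamical correlation functions, for $\tau_i\ge0$, as

$$\rho_N(v_1,\dots,v_m)=\operatorname{Pf}\begin{bmatrix}D_N(v_i,v_j)&\tilde S_N(v_i,v_j)\\-\tilde S_N(v_j,v_i)&I_N(v_i,v_j)\end{bmatrix}_{i,j=1}^m,\tag{2}$$

where

$$\begin{aligned}D_N(v,v')&=A(e_v,e_{v'}),\\ \tilde S_N(v,v')&=A(e_v,\epsilon e_{\bar v'})-\mathcal G(v,v'),\\ I_N(v,v')&=A(\epsilon e_{\bar v},\epsilon e_{\bar v'})+\langle e_{\bar v},\epsilon e_{\bar v'}\rangle.\end{aligned}$$

Here $\mathcal G(v,v')=e^{(\tau'-\tau)\partial^2}(X,X')$ if $\tau<\tau'$, and $\mathcal G=0$ otherwise.

We next describe what replaces the semicircle. For a measure $\mu$ of mass at most one on $[-L,L]$, let $u$ be the smallest nonnegative function of $\zeta=x+iy$ with $\Delta u\le2-4\pi\mu$. Let $\Omega=\{u>0\}$. This construction is called partial balayage, and we use the following results of Gustafsson and Sakai [16].

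* The set $\Omega$ is open and lies in a disc depending only on $L$. We have $\Delta u=2\cdot\mathbf 1_\Omega-4\pi\mu$, and $u$ is $C^1$ off $\operatorname{supp}\mu$.
* Suppose $\mu$ is supported in a closed half-plane. In the complementary half-plane, $u$ is nonincreasing in the direction away from the dividing line, and $\Omega$ is the subgraph of a real analytic function.
* Outside the convex hull of $\operatorname{supp}\mu$, the boundary $\partial\Omega$ is a regular analytic curve whose inner normals meet the hull.

In particular $\Omega=\{|y|<p(x)\}$, with $p$ continuous where it is positive. We study three kinds of real points $w$.

*(i) Bulk.* Here $p(w)>0$. We take $w_N=w$ and $T=p(w)^2N$.

In the other two cases $p(w)=0$ and $w$ lies in the closure of $\{p>0\}$. We assume that some fixed neighbourhood of $w$ contains only a fixed number $n\ge0$ of the $\xi_j$, which we call exceptional.

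Since $u$ vanishes on the line $x=w$, minimality gives $u=u^-+u^+$. The two terms belong to the parts of $\mu$ to the left and right of $w$, and have domains $\Omega^-$ and $\Omega^+$. After a reflection we may assume $w\in\partial\Omega^-$. Define $u_N^\mp$ and $\Omega_N^\mp$ in the same way from the nonexceptional $\xi_j$ on either side, each with mass $1/N$. Let $w_N$ be the rightmost point of $\partial\Omega_N^-$, and let $R_N$ be the radius of curvature there. We take

$$T=(2R_N)^{2/3}N^{1/3},$$

and assume that the exceptional $z_j$ converge to nonzero real numbers $\nu_1,\dots,\nu_n$. Two cases remain.

*(ii) Edge.* Here $w\notin\partial\Omega^+$.

*(iii) Tacnode.* Here $w\in\partial\Omega^+$. Let $w_N'$ be the leftmost point of $\partial\Omega_N^+$, with radius of curvature $R_N'$. By Lemma 1 below, $R_N/R_N'$ has a limit $\gamma\in(0,\infty)$. We assume that $\sqrt{NT}\,(w_N'-w_N)\to\sigma\in\mathbb R$.

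Each limit kernel is determined by one function $S$. In the bulk it is

$$S(v,v')=\frac1\pi\int_0^1e^{(\tau+\tau')k^2}\cos k(X-X')\,dk.\tag{3}$$

For the other cases fix $c_0>0$ with $3c_0<\min|\nu_j|$. Let $\Sigma$ consist of the rays $-c_0+\mathbb R_+e^{\pm2\pi i/3}$, oriented upwards. Define

$$\begin{aligned}\phi_1^v(\lambda)&=\int_\Sigma\frac{dz}{2\pi i}\,e^{z(X+\lambda)-\tau z^2-z^3/3}\prod_{\nu_j<0}\frac{|\nu_j|-z}{|\nu_j|+z},\\ \phi_2^v(\lambda)&=\int_\Sigma\frac{dz}{2\pi i}\,e^{z(\sigma-X+\lambda)-\tau z^2-\gamma z^3/3}\prod_{\nu_j>0}\frac{\nu_j-z}{\nu_j+z},\\ \phi_0(\lambda)&=\int_\Sigma\frac{dz}{2\pi i}\,e^{z(\sigma+\lambda)-(1+\gamma)z^3/3}\prod_{j}\frac{|\nu_j|-z}{|\nu_j|+z}.\end{aligned}$$

In case (ii) set $\phi_2^v=\phi_0=0$ instead. All these functions decay at least exponentially as $\lambda\to+\infty$. Let $\Gamma$ be the operator on $L^2(\mathbb R_+)$ with kernel $\phi_0(\lambda+\lambda')$, and put

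$$P_\pm^v=(1\pm\Gamma)^{-1}(\phi_1^v\pm\phi_2^v),\qquad\kappa=1-\int_0^\infty(1+\Gamma)^{-1}\phi_0\,d\lambda.$$

We will show that $\|\Gamma\|<1$ and $\kappa\ne0$. In cases (ii) and (iii) let

$$S(v,v')=\frac12\sum_\pm\big\langle\phi_1^v\pm\phi_2^v,P_\pm^{v'}\big\rangle_{L^2(\mathbb R_+)}+\frac{P_+^v(0)}{2\kappa}\Big(1-\int_0^\infty P_+^{v'}d\lambda\Big).\tag{4}$$

**Theorem.** *Let $N\to\infty$ through even values, under (1) and the assumptions of case (i), (ii) or (iii). Fix $m$ and $\tau_1,\dots,\tau_m\ge0$. Then $\rho_N(v_1,\dots,v_m)$ converges, locally uniformly in $X_1,\dots,X_m$, to the Pfaffian (2) with entries*

$$\begin{aligned}D(v,v')&=-\partial_{X'}S(v,v'),\\ \tilde S(v,v')&=S(v,\bar v')-\mathcal G(v,v'),\\ I(v,v')&=\iint e_{\bar v}(dY)\,e_{\bar v'}(dY')\Big[\tfrac12\operatorname{sgn}(Y-Y')-\int_{Y'}^{Y}S\big((0,Y''),(0,Y')\big)\,dY''\Big].\end{aligned}\tag{5}$$

*Here $S$ is given by (3) in case (i) and by (4) in cases (ii) and (iii).*

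No rate of convergence is required in (1). The theorem follows from four lemmas. The first three use neither the parity of the number of points nor that their total mass is one. They therefore apply to each group in case (iii) separately, and each group alone is in case (ii).

In cases (i) and (ii), let $u_N$ and $\Omega_N$ belong to the nonexceptional points, with $n=0$ in case (i). Put

$$z=s+ik,\qquad\zeta=w_N+z\sqrt{T/N},\qquad U(z)=Nu_N(\zeta).$$

Then $\Delta U=2T\,\mathbf 1_{\{U>0\}}-4\pi\sum\delta_{z_j}$, where the sum is over the nonexceptional points. Constants $c,C>0$ below are independent of $N$.

**Lemma 1.** *(a) Off the real axis, and on any open set free of nonexceptional points, $u_N\to u$ locally uniformly. A compact subset of such a region that misses $\overline\Omega$ eventually misses $\Omega_N$. The same holds for $u_N^\mp$.*

*(b) In case (ii), $w_N\to w$ and $R_N$ has a limit in $(0,\infty)$. For a small fixed $\beta>0$ and large $N$, the function $U$ vanishes where $0\le s\le\max(2\beta|z|,2T^{1/4})$, and*

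$$U=Ts^2-\tfrac23\operatorname{Re}z^3+O(1)\qquad(s\le0,\ |z|\le2T^{1/4}),\tag{6}$$

$$U\le Ts^2-c|s|k^2\qquad(U>0,\ |s|\le2\beta|z|).\tag{7}$$

*Proof.* (a) Write $u=\Lambda_\mu-V$, where $\Lambda_\mu=-2\int\log|\zeta-\xi|\,d\mu(\xi)$ and $V$ is the same potential for the density $\mathbf 1_\Omega/2\pi$. The corresponding $V_N$ are locally bounded and equicontinuous. Any limit point $V^*$ gives a competitor $\Lambda_\mu-V^*$ in the definition of $u$, so $V^*\le V$.

Conversely, fix $\delta>0$. The principle of descent gives $\Lambda_{\mu_N}\ge V-\delta$ on a fixed large disc for large $N$. Thus $V-V_N\le\delta$ in that disc outside $\Omega_N$. The same bound holds in $\Omega_N$, where $V-V_N$ is subharmonic. Hence $V_N\to V$.

The second assertion follows from the usual nondegeneracy estimate. If a disc of radius $r$ is centred in $\Omega_N$ and contains no mass, the maximum principle gives $\sup u_N\ge r^2/2$ on it.

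(b) By (a), $w_N\to w$ and $\Omega_N^+$ lies in $x>w+c$. So $u_N=u_N^-+u_N^+$, and only $u_N^-$ matters near $w$.

Fix $x_0<w$ close to $w$. On $\Omega_N^-\cap\{x>x_0\}$ consider the holomorphic function

$$\eta=iy+\tfrac12(\partial_x-i\partial_y)u_N.$$

Monotonicity and the strong maximum principle give $\operatorname{Re}\eta<0$ and $|\operatorname{Im}\eta|\ge|y|$. The same holds for the limit $u$. By (a), therefore, $|\eta|\ge c$ on the side $x=x_0$.

The rest of the boundary is a graph over $y$, on which $\eta=iy$. By the argument principle, each value in $\{|\eta|<c,\ \operatorname{Re}\eta<0\}$ is taken exactly once. The bounded function $\zeta(\eta)-\eta$ is real on the imaginary axis, so it extends to the full disc by reflection.

The boundary is thus a graph $x=X_N(y)$, with $X_N$ even, analytic and uniformly bounded in a fixed complex disc. By (a) these graphs converge, and hence so do their derivatives. The limiting curvature is positive because the inner normals meet the convex hull.

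Near $w_N$, the function $u_N$ solves $\Delta u_N=2$ with zero Cauchy data on this graph. It therefore continues analytically from $\Omega_N^-$ to a fixed disc, with uniform bounds. Measuring $x$ and $\zeta$ from $w_N$, we obtain inside $\Omega_N^-$

$$u_N=(x-X_N(y))^2\big(1+O(|x|+y^2)\big)=x^2-\frac{\operatorname{Re}\zeta^3}{3R_N}+O(|\zeta|^4).$$

The cubic term is harmonic and even in $y$. Its coefficient is fixed by $\partial_xu_N=0$ on $x=-y^2/2R_N+O(y^4)$. The last expression is also valid for $X_N(y)\le x\le0$, where $u_N=0$.

Since $N(T/N)^{3/2}=2R_N$, the last expression gives (6). The first gives $u_N-x^2\le-c|x|y^2+C|x|^3$. For small $\beta$ the wedge $|x|\le2\beta|\zeta|$ meets $\Omega_N$ only near $w_N$, because $\Omega_N$ is bounded and its vertical sections are intervals. This proves (7) and the vanishing of $U$. ∎

We now pass to the Bargmann transform [17],

$$\tilde f(z)=\int e^{zX-X^2/2T}f(X)\,dX,\qquad\|F\|_T^2=\frac1{2\pi}\sqrt{\frac T\pi}\iint|F|^2e^{-Ts^2}ds\,dk.$$

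It maps $L^2(\mathbb R)$ unitarily onto the entire functions of finite norm. With $\hat f(k)=\int e^{ikX}f$, Plancherel's theorem gives

$$\|\tilde f-\hat f(k)\|_T^2=2\int|f|^2\big(1-e^{-X^2/4T}\big)\,dX\to0.\tag{8}$$

Let $K$ be the orthogonal projection onto $H$. For a functional $\ell$ on $H$, let $K\ell\in H$ be its representing vector. We call an entire function $Z$ a symbol of $\ell$ if $\ell$ takes the value $Z^{(m)}(z_j)$ on each basis function $X^me^{z_jX-X^2/2T}$.

**Lemma 2.** *In cases (i) and (ii) the following hold.*

*(a) If $g\perp H$, then $|\tilde g|^2\le\sqrt{\pi T}\,\|g\|^2e^{Ts^2-U}$.*

*(b) Let $F$ be smooth on $\mathbb C$, holomorphic near every $z_j$, and holomorphic within a fixed distance of the exceptional $z_j$. Suppose that $F$ interpolates a symbol of $\ell$ at the $z_j$, with multiplicities. Then for $r\in L^2$,*

$$\|K\ell-Kr\|\le\|F-\tilde r\|_T+C(N/T)^{(n+1)/2}\,\|e^{U/2}\bar\partial F\|_T.$$

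*(c) On $H$, each Schwartz seminorm is at most $N^C$ times the $L^2$ norm.*

*Proof.* (a) The Cauchy–Schwarz inequality gives the bound without $U$. Since $\tilde g$ vanishes at the $z_j$, the function $\log|\tilde g|^2-Ts^2+U$ is subharmonic on $\{U>0\}$. The maximum principle gives the claim.

(b) Let $\chi_0(\zeta)$ be a fixed compactly supported cutoff, equal to one on a disc containing $[-L,L]$ and all $\Omega_N$. Consider the weight

$$\varphi=Ts^2-U+\chi_0(\zeta)\Big(|\zeta|^2+\sum_{\rm exceptional}\log|\zeta-\xi_j|^2\Big).$$

For large $N$ it satisfies $\Delta_z\varphi\ge4T/N$. Hörmander's theorem [18] gives a function $W$ with $\bar\partial W=\bar\partial F$ and

$$\iint|W|^2e^{-\varphi}\le C\frac NT\iint|\bar\partial F|^2e^{-\varphi}.$$

Hence $\|W\|_T$ is bounded by the last term in (b). The singularities of $e^{-\varphi}$ force $W$ to vanish at each $z_j$ to its multiplicity. Thus $F-W=\tilde g$ with $Kg=K\ell$, and $\|K\ell-Kr\|\le\|g-r\|$.

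(c) The functional $f\mapsto\langle g,af\rangle$ has symbol $z\tilde g$. Applying (b) with $F=\chi_0z\tilde g$ and $r=0$ gives $\|a|_H\|\le N^C$. Both $X$ and $\partial$ are linear combinations of $a$ and $a^*$, and $[a,a^*]=2/T$. Normal ordering therefore expresses $\|X^i\partial^jf\|^2$ through the numbers $\langle a^lf,a^{l'}f\rangle$, with polynomially bounded coefficients. ∎

These estimates identify the local limit of $H$. It is the closure $\mathcal H$ of a space $\mathcal D$ of Schwartz functions, which we now define together with vectors $\alpha_v\in\mathcal H$.

In case (i), $\mathcal D$ consists of the real functions $\int h(k)e^{ikX}dk$ with $h\in C_c^\infty(-1,1)$. We set $\hat\alpha_v(k)=e^{ikX+\tau k^2}\mathbf 1_{|k|<1}$.

In the other cases let

$$J_ih(X)=\int_0^\infty h(\lambda)\,\phi_i^{(0,X)}(\lambda)\,d\lambda,\qquad i=1,2.$$

At $\tau=0$ the contour integrands have modulus one on $i\mathbb R$ and equal one at $z=0$. So the $J_i$ are isometries from $L^2(\mathbb R_+)$ into $L^2(\mathbb R)$, with $J_1^*J_2=\Gamma$ and $\int J_ih=\int h$ for test functions $h$. In case (ii) the terms with $J_2$ are omitted. We set

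$$\mathcal D=\{J_1h_1+J_2h_2:\ h_i\in C_c^\infty(0,\infty)\},$$

and determine $\alpha_v\in\mathcal H$ by $J_i^*\alpha_v=\phi_i^v$.

This definition requires $\|\Gamma\|<1$. The operator $\Gamma$ is a compact contraction, so $\|\Gamma\|=1$ would give a nonzero $f$ in the ranges of both $J_i$. For $n=0$ this is impossible. Indeed, $\Gamma^2$ is then unitarily equivalent to the Airy kernel on a half-line, and $\det(1-\Gamma^2)$ is a positive value of the Tracy–Widom distribution function [19]. For $n>0$, convolve $f$ with a bump function and apply $\prod(\partial-\nu_j)$, which removes the poles. By the Paley–Wiener theorem, a translate of the result lies in both ranges for $n=0$ and a smaller $\sigma$. It is nonzero, which is a contradiction.

**Lemma 3.** *In all three cases the following hold.*

*(A) Every $f\in\mathcal D$ is a limit in Schwartz space of functions $f_N\in H$.*

*(B) Locally uniformly in $v\in\mathbb R^2$, we have $Ke_v\to\alpha_v$ and $K(e_v\circ a)\to\partial_X\alpha_v$ in $L^2$.*

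Integrating (B) at $\tau=0$ against test functions shows that $K$ converges strongly to the projection onto $\mathcal H$.

*Proof.* We begin with two reductions for cases (i) and (ii).

For (A) it suffices to find $f_N^0\to f$ in Schwartz space with $\|(1-K)f_N^0\|=O(N^{-\infty})$. Lemma 2(c) and interpolation then show that $Kf_N^0\to f$ in Schwartz space.

For (B), put $\omega=T/(T-2\tau)$. The functional $e_v$ has symbol $\omega^{1/2}e^{\omega(Xz-\tau z^2-X^2/2T)}$, and composition with $a$ multiplies this by $z$. Since $\omega\to1$ and all our estimates are locally uniform in $v$, it suffices to treat the functional $\ell$ with symbol

$$Z=z^me^{Xz-\tau z^2},\qquad m=0,1.$$

Write $\alpha=\partial_X^m\alpha_v$. By (A), $K\alpha\to\alpha$. It is therefore enough to find, for each small $\delta$, a function $r$ with $\|r-\alpha\|=O(\sqrt\delta)$ and $\|K\ell-Kr\|\to0$.

*Case (i).* For $f=\int h(k)e^{ikX}dk$ take $f_N^0=e^{-X^2/2T}f$. If $g\perp H$, then $\langle g,f_N^0\rangle=\int h(k)\tilde g(ik)\,dk$. Lemma 1(a) and monotonicity in $|k|$ give $U(ik)\ge cN$ on $\operatorname{supp}h$. Lemma 2(a) now proves (A).

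For (B), choose a smooth even $\eta(k)$ equal to one for $|k|\le1+\delta$ and to zero for $|k|\ge1+2\delta$. By Lemma 1(a), in a thin fixed strip around $s=0$ the set $\{U>0\}$ eventually lies in $|k|<1+\delta$. Hence there is a fixed smooth compactly supported $\chi$ that equals one on $\{U>0\}$ and equals $\eta(k)-is\eta'(k)$ near $s=0$.

Take $F=\chi Z$ and $\hat r(k)=\eta(k)Z(ik)$. Then $\bar\partial F=O(|s|)$, and it is supported where $U=0$. Since $N/T$ is constant, Lemma 2(b) and (8) give $\|K\ell-Kr\|\to0$.

*Case (ii).* Let

$$E(z)=e^{z^3/3}\prod\frac{|z_j|+z}{|z_j|-z},$$

with the product over the negative exceptional $z_j$. Let $E_\infty$ be its limit as $N\to\infty$.

For $f=J_1h$ put $h^\sharp(z)=\int h(\lambda)e^{\lambda z}d\lambda$. This function decays faster than any power of $|z|$ in $s\le0$. Take

$$f_N^0(X)=e^{-X^2/2T}\int_{i\mathbb R}\frac{dz}{2\pi i}\,e^{zX}\frac{h^\sharp(z)}{E(z)}.$$

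Then $f_N^0\to f$ in Schwartz space. For a unit vector $g\perp H$,

$$\langle g,f_N^0\rangle=\int_{i\mathbb R}\frac{dz}{2\pi i}\,\frac{\tilde g(z)}{E(z)}\,h^\sharp(z).$$

The integrand is holomorphic in $s\le0$, because $\tilde g$ vanishes at the zeros of $E$. Replace the segment $|k|\le T^{1/4}$ by the left half-circle. On the new contour $|\tilde g/E|\le CT^{1/4}$, by Lemma 2(a) and (6). The integral is therefore $O(N^{-\infty})$, which proves (A).

For (B), let $\eta(\lambda)$ increase smoothly from $0$ at $\lambda=-\delta$ to $1$ at $\lambda=0$. Put $\varpi(z)=\int\eta'(\lambda)e^{-\lambda z}d\lambda$ and

$$\mathcal C(z)=\int_\Sigma\frac{dz'}{2\pi i}\,\frac{Z(z')}{E(z')}\,\frac{\varpi(z-z')}{z-z'}.$$

On $\Sigma$ we have $|Z/E|\le Ce^{-c|z'|^3}$. Also $|\varpi(z)|\le C_l(1+|z|)^{-l}e^{\delta\max(s,0)}$ for every $l$. Displacing $\Sigma$ slightly when $z$ is near it, we obtain

$$|\mathcal C(z)|\le C_l(1+|z|)^{-l}\qquad(s\le2c_0).\tag{9}$$

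Let $\mathbf 1_\Sigma$ denote the indicator of the region to the left of $\Sigma$. Since $\varpi(0)=1$, the function $E\mathcal C+\mathbf 1_\Sigma Z$ has no jump across $\Sigma$. It interpolates $Z$ at the zeros of $E$.

On the imaginary axis, $E\mathcal C$ tends to

$$\hat r(k):=E_\infty(ik)\int\eta(\lambda)\,\partial_X^m\phi_1^v(\lambda)\,e^{-ik\lambda}d\lambda.$$

Replacing $\eta$ by $\mathbf 1_{\lambda>0}$ here gives $\hat\alpha$. Hence $\|r-\alpha\|=O(\sqrt\delta)$.

We now introduce two cutoffs. Let $\chi$ equal one on $\{|z|\le T^{1/4},\ s\le c_0\}$ and vanish outside $\{|z|\le2T^{1/4},\ s\le2c_0\}$, with bounded gradient. Let $\theta$ be a smooth function of $s/|z|$, equal to zero for $|s|\le\beta|z|$ and to one for $|s|\ge2\beta|z|$. Set

$$F=\chi\,(E\mathcal C+\mathbf 1_\Sigma Z)+(1-\chi)\theta Z.$$

This function satisfies the hypotheses of Lemma 2(b).

The terms of $F$ containing $Z$ are supported in $|s|\ge\max(c_0,\beta|z|)$. Since $|Z|\le Ce^{C|z|^2}$, their norms are $O(e^{-cT})$. On $\operatorname{supp}\chi$ we have $|E|\le Ce^{4|s|\sqrt T}$. After the substitution $s=s'/\sqrt T$, dominated convergence with (8) and (9) gives $\|F-\tilde r\|_T\to0$.

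It remains to estimate

$$\bar\partial F=(\bar\partial\chi)E\mathcal C+Z\big[(\bar\partial\chi)(\mathbf 1_\Sigma-\theta)+(1-\chi)\bar\partial\theta\big]$$

against the weight $e^{(U-Ts^2)/2}$. By Lemma 1(b), the weight times $|E|$ is bounded on $\operatorname{supp}\chi$. So the first term is $O(N^{-\infty})$ where $|z|\ge T^{1/4}$, by (9), and it is $O(e^{-cT})$ where $s\ge c_0$.

The support of the second term is covered by three regions.

* Where $U=0$, we have $|s|\ge\max(c_0,\beta|z|)$, so the weight is at most $e^{-cT|z|^2}$.
* Where $T^{1/4}\le|z|\le2T^{1/4}$, $s\le-\beta|z|$ and $z$ lies to the right of $\Sigma$, we have $\operatorname{Re}z^3\ge c|z|^3$. By (6) the weight is at most $Ce^{-c|z|^3}$.
* Where $U>0$, $|z|\ge T^{1/4}$ and $\beta|z|\le|s|\le2\beta|z|$, the same bound follows from (7).

In each region the weight dominates the growth of $Z$. Hence $\|e^{U/2}\bar\partial F\|_T=O(N^{-\infty})$, and Lemma 2(b) proves (B).

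We also need a tail bound. If all $z_j$ are negative, we may take $\theta=0$ for $s>0$. Then $Z$ is evaluated only in $s\le-c_0/2$. Repeating the estimates with $Z=e^{Xz}$ and $r=0$ gives

$$\|Ke_{(0,X)}\|\le Ce^{-cX}\qquad(X\ge0).\tag{10}$$

*Case (iii).* Write $H=H_1+H_2$, according as $z_j<0$ or $z_j>0$, and let $K_1,K_2$ be the projections. Case (ii) applies to $H_1$. It applies to $H_2$ after a reflection, a translation and a dilation with convergent parameters. This proves (A), and shows that $K_i\to Q_i=J_iJ_i^*$ strongly.

By (B) for each group, (10) and dominated convergence, the operators $\mathbf 1_{X>0}K_1$ and $\mathbf 1_{X<0}K_2$ converge in Hilbert–Schmidt norm. Therefore

$$K_1K_2=(\mathbf 1_{X>0}K_1)^*K_2+K_1(\mathbf 1_{X<0}K_2)\to Q_1Q_2$$

in operator norm. Now $K\ell=f_1+f_2$ with $f_i\in H_i$, where

$$f_1+K_1K_2f_2=K_1\ell,\qquad K_2K_1f_1+f_2=K_2\ell.$$

Since $\|Q_1Q_2\|=\|\Gamma\|<1$, the solutions converge to the solution of the limiting system. This is (B). ∎

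We turn to the free end. Call a sequence $\ell=(\ell_N)$ of real functionals admissible if

$$K\ell_N\to q,\qquad K(\ell_N\circ a)\to\dot q\qquad\text{in }L^2.$$

Both limits lie in $\mathcal H$. By (A),

$$\langle\dot q,f\rangle=\langle q,\partial f\rangle\qquad(f\in\mathcal D).\tag{11}$$

In case (i) this means $\dot q=-\partial q$, so $\langle\dot q,q\rangle=0$. In that case we put $b_\pm(\ell)=0$.

In the other cases define

$$P_\pm(q)=(1\pm\Gamma)^{-1}(J_1^*\pm J_2^*)q.$$

Thus $P_\pm(J_1h_1+J_2h_2)=h_1\pm h_2$ and $P_\pm(\alpha_v)=P_\pm^v$. On $\mathcal H$ we have

$$\langle q,q'\rangle=\frac12\sum_\pm\langle(1\pm\Gamma)P_\pm(q),P_\pm(q')\rangle.$$

Equation (11) becomes

$$(1\pm\Gamma)P_\pm(\dot q)=\partial_\lambda(1\mp\Gamma)P_\mp(q).\tag{12}$$

In particular $P_\pm(q)$ has a derivative in $L^2(\mathbb R_+)$. We may therefore define $b_\pm(\ell)=P_\pm(q)(0)$, and these numbers depend continuously on $(q,\dot q)$. The kernel of $\partial_\lambda\Gamma$ is symmetric, so the terms with $\Gamma$ cancel when (12) is used to compute $\langle\dot q,q\rangle$. In all cases we get

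$$\langle\dot q,q\rangle=-\tfrac12\,b_+(\ell)\,b_-(\ell).\tag{13}$$

This is a form of the rank two derivative identity known for the determinantal tacnode kernel [20].

Integration by parts gives $\partial_\lambda\Gamma P=-\Gamma\partial_\lambda P-P(0)\phi_0$. Hence (12) can be solved as

$$P_\pm(\dot q)=\partial_\lambda P_\mp(q)\pm b_\mp(\ell)(1\pm\Gamma)^{-1}\phi_0.$$

Integrating, we find

$$\int_0^\infty P_+(\dot q)=-\kappa\,b_-(\ell),\qquad\int_0^\infty P_-(\dot q)=-\Big(1+\int_0^\infty(1-\Gamma)^{-1}\phi_0\Big)b_+(\ell).\tag{14}$$

The same rule shows that $\kappa\ne0$. The function $P(\lambda)=\int_\lambda^\infty(1+\Gamma)^{-1}\phi_0$ satisfies $P(0)=1-\kappa$ and $\partial_\lambda(1-\Gamma)P=-\kappa\phi_0$. If $\kappa=0$, then $(1-\Gamma)P=0$. This forces $P=0$, contradicting $P(0)=1$.

**Lemma 4.** *For admissible $\ell$ and $\ell'$, with limits $(q,\dot q)$ and $(q',\dot q')$,*

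$$A(\ell_N,\ell_N')\to\langle\dot q,q'\rangle+\tfrac12\,b_-(\ell)\,b_+(\ell').$$

*Proof.* Let $H_0=\{g\in H:\int g=0\}$. For $g\in H_0$, the primitive $\epsilon g$ is a Schwartz function. On $H_0$ define

$$[g,g']=-\langle\epsilon g,ag'\rangle=\langle g,g'\rangle-\frac1T\langle\epsilon g,Xg'\rangle.$$

Integration by parts gives the coercivity identity

$$[g,g]=\|g\|^2+\frac1{2T}\|\epsilon g\|^2.\tag{15}$$

It holds for every choice of starting points. Consequently there is a unique $g_N\in H_0$ with $[g,g_N]=\ell_N'(g)$ for all $g\in H_0$.

We claim that $g_N\to q'$. The functional $\int f$ is unbounded on $\mathcal D$ in the $L^2$ norm, so its kernel is dense in $\mathcal H$. Choose $f$ in that kernel and close to $q'$. By (A), after a small correction, there are $f_N\in H_0$ tending to $f$ in Schwartz space. For $d=g_N-f_N$ we have

$$[d,d]=\langle K\ell_N'-f_N,d\rangle+\frac1T\langle\epsilon d,Xf_N\rangle.$$

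By (15), this implies $\|d\|\le\|K\ell_N'-f_N\|+\sqrt{2/T}\,\|Xf_N\|$. The right side tends to $\|q'-f\|$, which is arbitrarily small. This proves the claim.

By construction, $\langle g,\epsilon(A\ell_N'-ag_N)\rangle=0$ for $g\in H_0$. Thus $A\ell_N'-ag_N$ is a multiple $c_N(\ell')$ of $A1$, where $1$ denotes the functional $\int$. With $\psi_N(\ell)=\ell_N(A1)$, we obtain

$$A(\ell_N,\ell_N')=\langle\dot q,q'\rangle+\psi_N(\ell)\,c_N(\ell')+o(1).$$

Antisymmetry of $A$ and (13) give $\psi_N(\ell)c_N(\ell)\to\frac12b_-(\ell)b_+(\ell)$ for every admissible $\ell$.

Restrict attention to a finite-dimensional space of admissible sequences. The Frobenius norm of a real matrix of rank one is at most $\sqrt2$ times that of its symmetric part. So $\psi_N\otimes c_N$ is bounded. By unique factorization of quadratic forms, each limit point equals $\frac12b_-\otimes b_+$ or $\frac12b_+\otimes b_-$. These coincide in cases (i) and (ii), where $b_+=b_-$.

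In case (iii) we include one more sequence in the space. Take $h\in C_c^\infty(0,\infty)$ with $\int h=1$. Choose $d_N\in H_0$ tending to $J_1h-J_2h$ in Schwartz space, and let $\ell_N^0=\langle\epsilon d_N,\cdot\rangle$. This sequence is admissible, with $\dot q=J_2h-J_1h$. So $P_-(\dot q)=-2h$, and (14) gives $b_+(\ell^0)\ne0$. On the other hand,

$$\psi_N(\ell^0)=-\langle d_N,\epsilon A1\rangle=-\int d_N=0.$$

The limit point $\frac12b_+\otimes b_-$ is therefore possible only if $b_-=0$ on the whole space. In that event the two candidates agree. ∎

*Proof of the theorem.* By (A), choose $f_N\in H$ with $\int f_N=1$ that converge in Schwartz space to some $f\in\mathcal D$. For $v'$ with $\tau'\le0$, put $\ell_{v'}=\epsilon(e_{v'}-f_N)$.

The functions $\ell_{v'}$ and $X\ell_{v'}$ converge in $L^2$, and $\ell_{v'}\circ a=f_N-e_{v'}+X\ell_{v'}/T$. By (B), $\ell_{v'}$ is admissible with $\dot q=f-\alpha_{v'}$. In cases (ii) and (iii), equation (14) gives

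$$-\kappa\,b_-(\ell_{v'})=1-\int_0^\infty P_+^{v'}.$$

The functional $e_v$ is also admissible by (B). Since $A\epsilon f_N=f_N$, Lemma 4 yields

$$A(e_v,\epsilon e_{v'})=e_v(f_N)-A(\ell_{v'},e_v)\to\langle\alpha_v,\alpha_{v'}\rangle-\tfrac12b_-(\ell_{v'})\,b_+(e_v)=S(v,v').\tag{16}$$

This is the limit required for $\tilde S_N$.

For arbitrary $v$ and $v'$, Lemma 4 and (14) give in the same way

$$A(e_v,e_{v'})=-A(e_{v'},e_v)\to-\langle\partial_{X'}\alpha_{v'},\alpha_v\rangle-\tfrac12b_-(e_{v'})\,b_+(e_v)=-\partial_{X'}S(v,v').$$

This is the limit of $D_N$. Both arguments remain valid along convergent sequences of points, so both limits are locally uniform.

It remains to treat $I_N$. For $\tau,\tau'\le0$ we have

$$A(\epsilon e_v,\epsilon e_{v'})=A(\ell_v,\ell_{v'})+\langle\ell_v-\ell_{v'},f_N\rangle,$$

which converges locally uniformly by Lemma 4. Its limit is continuous and affine in the triple $(\lim\ell_v,q,\dot q)$, and likewise in the triple for $v'$. The triple for $v$ is the average, against $e_v(dY)$, of the triples for the points $(0,Y)$. Their norms grow at most polynomially in $Y$. The limit is therefore the corresponding double average of its values at $\tau=\tau'=0$.

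At those times, antisymmetry and $\partial_Y\,\epsilon\delta_Y=-\delta_Y$ give

$$A(\epsilon\delta_Y,\epsilon\delta_{Y'})=-\int_{Y'}^{Y}A(\delta_{Y''},\epsilon\delta_{Y'})\,dY''.$$

Inserting (16) yields the formula for $I$ in (5). The theorem now follows from (2). ∎

Let us look at three special cases. If all $\xi_j=0$, then $\Omega$ is the disc of radius $\sqrt2$, and $p/\pi$ is the semicircle density. Our scalings become $T=2N$ and $T=2N^{1/3}$, and we recover the limit theorems of [3,4]. Their edge variable is our $X+\tau^2$. Case (i), and case (ii) with $n=0$, thus show that these transitions, with GOE statistics at $\tau=0$ and GUE statistics as $\tau\to\infty$, are universal.

Next take an edge with one exceptional walker and $\nu=\nu_1<0$. The residue at $z=\nu$ shows that the limiting density at the end time behaves as

$$|\nu|\,e^{|\nu|^3/3-|\nu|X}\qquad(X\to+\infty).$$

The GOE edge density decays faster than any exponential. A single starting point near the edge can therefore change the limit, so edge universality does need a condition on such points.

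Finally, let $N_1$ and $N_2$ walkers start from two points a distance $d$ apart, with $N_1/N_2\to\gamma^2\in(0,\infty)$. The domains $\Omega_N^\mp$ are discs, and $T=2N_1^{1/3}$. Case (iii) occurs when

$$d-\sqrt{2N_1T}-\sqrt{2N_2T}\to\sigma.$$

The limit is the same whether $N_1$ and $N_2$ are both even or both odd. The sum in (4) is the limit kernel of bridges that return to their starting points at time $2T$, which is the setting of [11]. The remaining term is due to the free end. By the determinant identities of Ferrari and Spohn [21], its constant is $\kappa=F_1(s_0)^2/F_2(s_0)$. Here $s_0=(1+\gamma)^{-1/3}\sigma$, and $F_1,F_2$ are the GOE and GUE Tracy–Widom distribution functions.

In summary, for even $N$ and starting points satisfying (1), we obtained all dynamical correlations near the end time at every bulk point. We did the same at edges and at critically separated tacnodes, provided that only finitely many walkers start nearby and that their scaled positions have finite nonzero limits. We have not treated odd $N$, edges at which many starting points accumulate, the regimes $|\sigma|\to\infty$, or times far from $T$. Since (15) holds for every initial configuration, it may be useful in those regimes as well.
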